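# A One-Inequality Proof of the Bellman Residual Bound for General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simpler proof of the theorem of Pérolat, Strub, Piot and Pietquin on finite γ-discounted general-sum Markov Games. For $1<p<\infty$, their theorem bounds the $L_p$ Nash gap of a stationary joint strategy by two Bellman residuals per player, provided that the concentrability coefficients are finite. We bound the gap in each state by a single average of rescaled residuals and apply the convexity of $t\mapsto t^p$ once. This yields both inequalities of the theorem with the original constants. An example shows that these constants are attained.

## 1 Introduction

Bellman residuals measure the quality of a strategy without solving the underlying control problem. In Markov Decision Processes (MDPs), the optimal residual controls the loss of the greedy policy in $L_\infty$-norm [Williams and Baird, 1993]. Under a concentrability condition it also does so in $L_p$-norm [Munos, 2007, Piot et al., 2014]. A short telescoping argument for the expected loss is given in [Xie and Jiang, 2020].

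For general-sum Markov Games (MGs), the corresponding result is Theorem 1 of [Pérolat et al., 2016]. It consists of two inequalities. The sharper one keeps separate concentrability coefficients for the learned strategy and for each best response. The other uses one worst-case coefficient, and is the form stated as Theorem 1 in [Pérolat et al., 2017]. Later work on offline MGs gives guarantees of a different kind, under unilateral coverage conditions [Cui and Du, 2022, Zhang et al., 2023].

The only proof of the full theorem that we know is the original one, which is already short. After a pointwise estimate of the gap, it separates the two residuals with Minkowski's inequality. It then bounds each term by an $L_p$ estimate for the resolvent, which implicitly uses Jensen's inequality. Finally, it recombines the terms with Hölder's inequality.

Here we keep the pointwise estimate and never separate the residuals. One application of Jensen's inequality then replaces these four steps, and norms appear only when we sum over states. The closest earlier idea is in [Munos, 2007], where two resolvents of an MDP are averaged with equal weights before convexity is applied to a single residual. We add a free weight, as in the textbook convexity proof of Minkowski's inequality, and choose it so that both concentrability coefficients cancel. This choice gives the sharper constant directly.

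The rest of the paper is arranged as follows. First we fix the notation and recall the weak ε-Nash equilibrium. Then we prove the theorem and exhibit a case of equality. Finally, we carry the proof over to the Q-functions used with batch data.

## 2 Background

We consider an MG with $N$ players, a finite state space $S$, finite action sets $A^i(s)$, rewards $r^i(s,\mathbf a)$, transitions $P(s'|s,\mathbf a)$ and a discount factor $\gamma\in[0,1)$. All strategies are stationary and may be randomized. We write $\pi=(\pi^i,\pi^{-i})$ to single out player $i$. Functions on $S$ are column vectors. Inequalities, absolute values and powers of vectors are taken coordinatewise.

For a joint strategy $\tau$, let $P_\tau$ and $r^i_\tau$ be the transition matrix and the reward averaged over $\mathbf a\sim\tau$. The value and the two Bellman operators of player $i$ are
$$v^i_\tau=(I-\gamma P_\tau)^{-1}r^i_\tau,\qquad \mathcal T^i_\tau v=r^i_\tau+\gamma P_\tau v,\qquad \mathcal T^{*i}_{\pi^{-i}}v=\max_{\tilde\pi^i}\mathcal T^i_{\tilde\pi^i,\pi^{-i}}v .$$
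The maximum is taken state by state, so it equals the maximum over the actions of player $i$.

The matrix
$$K_\tau=(1-\gamma)(I-\gamma P_\tau)^{-1}=(1-\gamma)\sum_{t\ge0}\gamma^tP_\tau^t$$
is stochastic, because it is an average of stochastic matrices.

Fix probability distributions $\mu,\nu$ on $S$ and $\rho$ on the players, and write $\|x\|_{\mu,p}^p=\mu^T|x|^p$. The concentrability coefficient $C(\tau)$, denoted $C_\infty(\mu,\nu,\tau^i,\tau^{-i})$ in [Pérolat et al., 2016], is the smallest constant such that
$$\mu^TK_\tau\le C(\tau)\,\nu^T. \tag{1}$$
Summing the coordinates shows that $C(\tau)\ge1$. If there is no such constant, then $C(\tau)=+\infty$ and any bound that contains it is read as $+\infty$. We set $C_\infty=\sup_\tau C(\tau)$.

## 3 Nash and Weak ε-Nash Equilibrium

Fix a joint strategy $\pi$. Against $\pi^{-i}$, player $i$ faces a finite discounted MDP. Such an MDP has a stationary policy that is optimal from every state [Puterman, 1994]. Let $\pi^i_*$ be any such best response, and let $\sigma_i=(\pi^i_*,\pi^{-i})$. The gap of player $i$ is
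$$g_i=\max_{\tilde\pi^i}v^i_{\tilde\pi^i,\pi^{-i}}-v^i_\pi=v^i_{\sigma_i}-v^i_\pi\ge0 .$$
The strategy $\pi$ is a Nash equilibrium when all gaps vanish. The following relaxation is due to [Pérolat et al., 2016].

**Definition 1.** The $L_p$ Nash gap of $\pi$ is
$$G_p(\pi)=\Big\|\,\|g_i\|_{\mu,p}\Big\|_{\rho(i),p}=\Big(\sum_{i=1}^N\rho(i)\,\mu^Tg_i^p\Big)^{1/p}.$$
We call $\pi$ a weak ε-Nash equilibrium when $G_p(\pi)\le\varepsilon$.

## 4 The Bellman Residual Bound in Markov Games

Let $\mathbf v=(v^1,\dots,v^N)$ be arbitrary real functions on $S$. The two residuals of player $i$ are
$$u_i=\big|\mathcal T^{*i}_{\pi^{-i}}v^i-v^i\big|,\qquad w_i=\big|\mathcal T^i_\pi v^i-v^i\big|,$$
and the residual loss is
$$f=\sum_{i=1}^N\rho(i)\big(\|u_i\|_{\nu,p}^p+\|w_i\|_{\nu,p}^p\big).$$
We begin with an inequality that holds in every state.

**Lemma 1.** *For every player $i$, every $p\in(1,\infty)$ and every $\lambda\in(0,1)$,*
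$$(1-\gamma)^p g_i^p\le\lambda^{1-p}K_{\sigma_i}u_i^p+(1-\lambda)^{1-p}K_\pi w_i^p .$$

*Proof.* For any joint strategy $\tau$ we have $\mathcal T^i_\tau v^i-v^i=r^i_\tau-(I-\gamma P_\tau)v^i$, hence
$$K_\tau(\mathcal T^i_\tau v^i-v^i)=(1-\gamma)(v^i_\tau-v^i).$$
Subtract the case $\tau=\pi$ from the case $\tau=\sigma_i$. Since $\mathcal T^i_{\sigma_i}v^i\le\mathcal T^{*i}_{\pi^{-i}}v^i$ and the matrices have nonnegative entries,
$$0\le(1-\gamma)g_i\le K_{\sigma_i}u_i+K_\pi w_i=\lambda K_{\sigma_i}\frac{u_i}{\lambda}+(1-\lambda)K_\pi\frac{w_i}{1-\lambda}.$$
In each state $s$, the right-hand side is an average of $2|S|$ nonnegative numbers, because the weights $\lambda K_{\sigma_i}(s,\cdot)$ and $(1-\lambda)K_\pi(s,\cdot)$ together sum to one. As $t\mapsto t^p$ is increasing and convex on $[0,\infty)$,
$$(1-\gamma)^pg_i^p\le\lambda K_{\sigma_i}\Big(\frac{u_i}{\lambda}\Big)^p+(1-\lambda)K_\pi\Big(\frac{w_i}{1-\lambda}\Big)^p. \qquad\square$$

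**Theorem 1** ([Pérolat et al., 2016]). *In a finite γ-discounted MG, let $p,p'\in(1,\infty)$ satisfy $\frac1p+\frac1{p'}=1$. For every stationary joint strategy $\pi$ and every $\mathbf v$,*
$$G_p(\pi)\le\frac1{1-\gamma}\max_{i}\Big(C(\sigma_i)^{p'/p}+C(\pi)^{p'/p}\Big)^{1/p'}f^{1/p}\le\frac{2^{1/p'}C_\infty^{1/p}}{1-\gamma}\,f^{1/p},$$
*where a bound with an infinite coefficient is $+\infty$.*

*Proof.* We may assume that $C(\pi)$ and all $C(\sigma_i)$ are finite. Put $m_i=C(\sigma_i)^{p'/p}+C(\pi)^{p'/p}$ and take $\lambda=C(\sigma_i)^{p'/p}/m_i$. Since $p'/p=1/(p-1)$, Lemma 1 reads
$$(1-\gamma)^pg_i^p\le m_i^{p-1}\left(\frac{K_{\sigma_i}u_i^p}{C(\sigma_i)}+\frac{K_\pi w_i^p}{C(\pi)}\right).$$
Multiply by $\rho(i)\mu^T$, apply (1) and sum over $i$:
$$(1-\gamma)^pG_p(\pi)^p\le\sum_{i=1}^N\rho(i)\,m_i^{p-1}\big(\nu^Tu_i^p+\nu^Tw_i^p\big)\le\big(\max_i m_i\big)^{p-1}f .$$
Taking $p$-th roots gives the first inequality, as $(p-1)/p=1/p'$. The second follows from $m_i\le2C_\infty^{p'/p}$. $\square$

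The proof is now complete. The next two remarks show that nothing was lost by shortening it.

**Remark 1.** The original proof passes through the intermediate estimate $(1-\gamma)\|g_i\|_{\mu,p}\le U+W$, where $U=C(\sigma_i)^{1/p}\|u_i\|_{\nu,p}$ and $W=C(\pi)^{1/p}\|w_i\|_{\nu,p}$. Lemma 1 contains this estimate too. For finite coefficients, multiplying it by $\mu^T$ gives
$$(1-\gamma)^p\|g_i\|_{\mu,p}^p\le\lambda^{1-p}U^p+(1-\lambda)^{1-p}W^p.$$
The right-hand side equals $(U+W)^p$ at $\lambda=U/(U+W)$. If $U=0$ or $W=0$, let $\lambda$ tend to $0$ or $1$ respectively.

**Remark 2.** The constants are attained for every $\gamma\in[0,1)$ and $p\in(1,\infty)$. Take one player, states $0,1,2$ and actions $+,-$. Every action leaves the state unchanged, except that action $-$ in state $0$ leads to state $1$ with probability $q\in[0,1]$. The reward vectors of $+$ and $-$ are $(\alpha,0,0)$ and $(-\beta,-\beta,0)$, with $\alpha,\beta>0$.

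Let $v^1=0$ and let $\pi$ always play $-$. Always playing $+$ is a best response. For any $d\ge1$, put
$$\theta=\frac{1-\gamma}{1-\gamma+\gamma q},\qquad\mu^T=(1,0,0),\qquad\nu^T=\Big(\frac\theta d,\frac{1-\theta}d,1-\frac1d\Big).$$
Then $\mu^TK_\pi=(\theta,1-\theta,0)$ and $\mu^TK_{\sigma_1}=(1,0,0)$, so $C(\pi)=d$ and $C(\sigma_1)=d/\theta$. With $\alpha=C(\sigma_1)^{p'/p}$ and $\beta=C(\pi)^{p'/p}$ we obtain
$$(1-\gamma)G_p(\pi)=\alpha+\beta,\qquad f=\frac{\alpha^p}{C(\sigma_1)}+\frac{\beta^p}{C(\pi)}=\alpha+\beta .$$
The first inequality of Theorem 1 is therefore an equality. If $q=0$, every strategy has coefficient $d$, and the second inequality is an equality as well.

## 5 The Batch Scenario

With batch data one works with Q-functions, and [Pérolat et al., 2016] announce an analogous bound in that setting. The same proof applies. On the set $X$ of pairs $(s,\mathbf a)$, define the stochastic matrix $\bar P_\tau(s',\mathbf b\,|\,s,\mathbf a)=P(s'|s,\mathbf a)\,\tau(\mathbf b|s')$, and let
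$$Q^i_\tau(s,\mathbf a)=r^i(s,\mathbf a)+\gamma\sum_{s'}P(s'|s,\mathbf a)\,v^i_\tau(s'),\qquad\mathcal B^i_\tau Q=r^i+\gamma\bar P_\tau Q,$$
$$\mathcal B^{*i}_{\pi^{-i}}Q(s,\mathbf a)=r^i(s,\mathbf a)+\gamma\sum_{s'}P(s'|s,\mathbf a)\max_{b^i}E_{\mathbf b^{-i}\sim\pi^{-i}(\cdot|s')}\big[Q(s',b^i,\mathbf b^{-i})\big].$$

**Corollary 1.** *Let $\mu,\nu$ be distributions on $X$ and let $Q^1,\dots,Q^N$ be real functions on $X$. Under the other assumptions of Theorem 1, both of its inequalities hold with*
$$g_i=Q^i_{\sigma_i}-Q^i_\pi,\qquad u_i=\big|\mathcal B^{*i}_{\pi^{-i}}Q^i-Q^i\big|,\qquad w_i=\big|\mathcal B^i_\pi Q^i-Q^i\big|,$$
*and with $\bar P_\tau$ in place of $P_\tau$ in the definitions of $K_\tau$ and $C(\tau)$.*

*Proof.* The proofs of Lemma 1 and Theorem 1 use three properties of the game, which we check in turn.

1. *The value is the resolvent applied to the reward.* Averaging $Q^i_\tau(s,\cdot)$ over $\tau(\cdot|s)$ gives $v^i_\tau(s)$. Hence $Q^i_\tau=r^i+\gamma\bar P_\tau Q^i_\tau$, that is, $Q^i_\tau=(I-\gamma\bar P_\tau)^{-1}r^i$.
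2. *The optimal operator dominates.* We have $\mathcal B^i_{\sigma_i}Q\le\mathcal B^{*i}_{\pi^{-i}}Q$, since an average over $b^i$ is at most the maximum.
3. *The gap is nonnegative.* We have $Q^i_{\sigma_i}\ge Q^i_\pi$, since $v^i_{\sigma_i}\ge v^i_\pi$.

Both proofs therefore apply with $X$ in place of $S$. $\square$

The gap here is the gain from deviating after the first joint action. The corollary concerns exact residuals and does not address the error made in estimating them from samples.

## 6 Conclusion

The Bellman residual bound for finite discounted general-sum MGs follows from the resolvent identity and one use of convexity. The unusual constant $\big(C(\sigma_i)^{p'/p}+C(\pi)^{p'/p}\big)^{1/p'}$ comes from normalizing the two weights that cancel the concentrability coefficients. This constant is attained, and the same argument covers Q-functions.
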